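# Heterodyne classical shadows certify almost all many-mode pure states of fixed photon number and finite density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing classical shadows based on Gaussian measurements predict few-mode properties of a continuous variable (CV) state, at a cost exponential in the number of modes involved. We show that ideal heterodyne detection, without squeezing, randomisation or feedback, also certifies global states. Consider a Haar-random target with $n$ photons in $m$ modes, with $m$ large and the density $n/m$ bounded above and below. Outside a doubly exponentially small set of targets, the linear cross-entropy of the heterodyne data determines the infidelity up to a factor $1+n/(m-1)$ and an exponentially small additive error. This holds simultaneously for all states with at most $n$ photons. For such states, $O(\epsilon^{-2})$ copies detect infidelity $\epsilon$, independently of $m$, and we find the optimal error probability exactly in the many-mode limit. With no assumption on the unknown state, $\Theta(m/\epsilon^2)$ heterodyne samples are necessary and sufficient. For $n$-photon inputs, the same data estimate the fidelity with almost every target to any fixed accuracy from $\mathrm{poly}(m)$ copies. They also reconstruct almost every pure state from a number of copies within a factor $O(m)$ of the optimum over all measurements. The mode-independent certification and the reconstruction extend to states with a fixed Fock cutoff in each mode. The proofs use the spectral gap of the shadow measurement channel in place of its unbounded inverse.

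## I. Introduction

A device that prepares a many-body quantum state is of limited use unless its output can be checked. Tomography is too expensive for this purpose, since its cost grows with the dimension of the Hilbert space. Huang, Kueng and Preskill [1] showed that a short measurement record, the *classical shadow*, can answer many questions posed after the experiment. Their local scheme predicts few-body observables. Their global scheme, which needs entangling Clifford circuits, predicts the fidelity with any pure state from a number of copies independent of the system size.

Becker, Datta, Lami and Rouzé [2] and Gandhari et al. [3] brought classical shadows to CV systems, using the standard detectors of quantum optics. Their guarantees are of the local kind: the bounds are exponential in the number of modes on which an observable acts. They therefore give no efficient access to the main quantity in benchmarking, the fidelity of the whole system with its intended state.

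In the worst case this limitation is real. Two orthogonal NOON states with $n$ photons have heterodyne distributions within distance $(n+1)2^{-n}$ (Section VII). The purpose of this article is to prove that such targets are exceptional.

*Related works:* Efficient fidelity witnesses based on Gaussian measurements are known for structured targets, such as Gaussian unitaries applied to product states [4]–[6]. Global CV shadows have been built from GKP measurements [7], which are non-Gaussian. Obstructions to estimating even the vacuum probability of a general state by Gaussian measurements appear in [8]. To our knowledge, no subexponential bound was known for certifying generic multimode targets by heterodyne detection.

The idea of certifying *almost all* targets with simple measurements is due to Huang, Preskill and Soleimanifar [9], for qubits. Later qubit protocols treat all targets adaptively [10], or reach size-independent copy numbers by switching between bases [11]. Our detector has a single setting. Our statistic is the linear cross-entropy of [12], which for a fixed orthonormal basis reflects fidelity only under assumptions on the noise [13]. Our reconstruction is a form of the spectral method of phase retrieval [14]. The measurement channel has the spectrum of a Berezin transform, whose gap is studied in [15].

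### A. Heterodyne shadows without inversion

Heterodyning a state $\rho$ returns $z\in\mathbb C^m$ with density $\langle z|\rho|z\rangle$. In [2], the coherent state $|z\rangle\langle z|$ is turned into a shadow by inverting the channel
$$\mathcal M(\rho)=\int\langle z|\rho|z\rangle\,|z\rangle\langle z|\,dz .$$
That inverse is unbounded, and we do not apply it.

Let the target $\psi$ be a unit vector in a subspace $\mathcal K$ of dimension $D$, with projector $P$. We also write $\psi$ for $|\psi\rangle\langle\psi|$. The protocol has three steps.

(a) Heterodyne every mode of $N$ independent copies of $\rho$, and store the outcomes.

(b) Given a target, assign to each outcome the *score*
$$s(z)=D\,\frac{|\langle z|\psi\rangle|^2}{\langle z|P|z\rangle}. \tag{1}$$

(c) Estimate $\xi=\mathbb E_\rho[s]-1$ by a median of means.

We compare $\xi$ with the fidelity $F=\langle\psi|\rho|\psi\rangle$. The starting point is an observation of [2]: the function by which $\mathcal M$ multiplies characteristic functions is its own Fourier transform. Thus the eigenvalues of the channel are also the weights of its Kraus operators. This self-duality survives restriction to $\mathcal K$. We will see that the relatively few Kraus operators of large weight send a typical $\psi$ to nearly orthogonal vectors, while all the others together produce white noise.

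### B. Photon number constraints

We work in two settings. Each has a class of *admissible* unknown states, a gap $\gamma$ and a size parameter $\ell$.

**(A) Fixed photon number.** Here $\mathcal K=\mathcal K_n$ is the space of $n\ge2$ photons in $m\ge2$ modes. A state is admissible if it has at most $n$ photons in total. We set
$$\gamma=\frac{m-1}{n+m-1},\qquad \ell=\min\{n,m\}.$$

**(B) Fock cutoff.** Here $\mathcal K$ is spanned by the Fock states with labels in $\{0,\dots,M\}^m$, where $M\geq1$, as in [2]. A state is admissible if it is supported on $\mathcal K$. We set
$$\gamma=\frac1{9(M+1)},\qquad \ell=\frac m{M+1}.$$

Admissible states may be mixed, and both classes are closed under photon loss. Fractions of targets refer to the Haar measure on $\mathcal K$. Throughout, $0<\epsilon<1$ and $0<\delta\le1/3$.

## II. Main results

### A. Certification from a size-independent number of copies

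Call $\psi$ *$\eta$-regular* if **every** admissible $\rho$ satisfies
$$F-\eta\;\le\;\xi\;\le\;1-\gamma(1-F)+\eta,\qquad \mathbb E_\rho[s^2]\le 11. \tag{2}$$
In particular, $\rho$ may depend on $\psi$ in any way.

**Theorem 1 (Almost all targets are regular).** *There are universal constants $c,C>0$ with the following property. In either setting, if $0<\eta\le1$ and $\ell\ge C\log\frac2{\gamma\eta}$, then all but a fraction $\exp(-e^{c\ell})$ of targets are $\eta$-regular.*

**Corollary 2 (Tolerant certification).** *Let $\rho$ be admissible, and let $L$ targets be $(\gamma\epsilon/8)$-regular and chosen independently of the outcomes. From*
$$N=O\big(\gamma^{-2}\epsilon^{-2}\log(L/\delta)\big)$$
*heterodyne samples one can, with probability at least $1-\delta$, accept every target with $F\ge1-\gamma\epsilon/4$ and reject every target with $F\le1-\epsilon$.*

In the dilute regime $n\ll m$ of setting (A), the cross-entropy estimates the fidelity itself, because (2) gives $|\xi-F|\le\eta+n/m$.

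The next result solves the testing problem exactly in the many-mode limit. For $\kappa\in[0,1]$, let $\mathbb P_\kappa$ be the law on $[0,\infty)$ with density $((1-\kappa)x+\kappa)e^{-x}$.

**Theorem 3 (Limit law and optimal test).** *In setting (A), let $n,m\to\infty$ with $n/m\to E<\infty$, and let $\psi$ be Haar random. The following limits hold in probability.*

*(i) Uniformly over admissible $\rho$, the Kolmogorov distance between the law of $s$ and $\mathbb P_{\kappa(\rho)}$ tends to zero. Here $\kappa(\rho)$ is the point of $[0,1]$ nearest to $1-\xi$.*

*(ii) Fix $N$ and $\epsilon$, and put $\kappa=\epsilon/(E+1)$. Consider all tests on $N$ heterodyne samples of $\rho=\psi$ against admissible states with $F\le1-\epsilon$. The least worst-case sum of the two error probabilities tends to*
$$1-d_{\rm TV}\big(\mathbb P_0^{\otimes N},\mathbb P_\kappa^{\otimes N}\big).$$
*The least $N$ making this limit at most $1/3$ is $\Theta\big(\kappa^{-2}/\log(e/\kappa)\big)$.*

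So in this limit the dependence of Corollary 2 on energy and accuracy is optimal up to a logarithm.

### B. Certification without constraints on the unknown state

Here $\rho$ is an arbitrary $m$-mode state, possibly of infinite energy. The task is to distinguish $\rho=\psi$ from $F\le1-\epsilon$ with error probability at most $\delta$.

**Theorem 4.** *(a) Fix $E_0\ge1$, and consider setting (A) with $1/E_0\le n/m\le E_0$. There are $c,C>0$, depending only on $E_0$, such that the following holds for $m\ge C$ and $\epsilon\ge e^{-cm}$. For all but a fraction $\exp(-e^{cm})$ of targets, $Cm\epsilon^{-2}\log(1/\delta)$ heterodyne samples suffice. For every target, $\Omega((n+m)/\epsilon^2)$ heterodyne samples are necessary.*

*(b) In setting (B), for every $(\gamma\epsilon/8)$-regular target, $C_M\,m^2\epsilon^{-4}\log(1/\delta)$ heterodyne samples suffice, where $C_M$ depends only on $M$.*

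### C. Fidelity estimation and tomography

**Theorem 5 (Global classical shadows).** *Fix $E_0\geq1$ and $\epsilon$. There is $a=a(E_0,\epsilon)$ such that, in setting (A) with $1/E_0\le n/m\le E_0$ and $m$ large enough, the following holds for a set $\mathcal G$ containing all but a fraction $e^{-m}$ of targets. For any state $\rho$ on $\mathcal K_n$ and any $L$ targets in $\mathcal G$, a total of $m^a\log(L/\delta)$ heterodyne samples estimates all $L$ fidelities to within $\epsilon$, with probability at least $1-\delta$.*

Write $e_z=P|z\rangle/\|P|z\rangle\|$.

**Theorem 6 (Tomography).** *In either setting, let the unknown state be a $(\gamma\epsilon^2/8)$-regular pure state $\psi$. With $N=O(\gamma^{-2}\epsilon^{-2}D\log(D/\delta))$ heterodyne samples, the top eigenvector of $\sum_{i=1}^N|e_{z_i}\rangle\langle e_{z_i}|$ is within trace distance $\epsilon$ of $\psi$, with probability at least $1-\delta$.*

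For comparison, when $\epsilon$ is small, even a collective measurement needs $\Omega(D/\epsilon^2)$ copies of a Haar-random state [16].

## III. Notation and basic notions

### A. Operators and norms

We abbreviate $|v\rangle\langle v|$ to $[v]$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$. For a random matrix, $\|X\|_{(p)}=(\mathbb E\|X\|_p^p)^{1/p}$. Conjugates and transposes are taken in the Fock basis.

For a bipartite operator $A$, let $A^\Gamma$ be its partial transpose on the second factor. The map with Choi matrix $A$ is $\Psi_A(Z)=\operatorname{Tr}_2[A(I\otimes Z^{\mathsf T})]$. The maps $Z\mapsto(\operatorname{Tr}Z)I\pm Z^{\mathsf T}$ are completely positive, so
$$\|A^\Gamma\|\le\|\operatorname{Tr}_2A\|\qquad\text{for }A\ge0. \tag{3}$$
The Cauchy–Schwarz inequality gives, for families of vectors,
$$\Big\|\int|\alpha\rangle\langle\beta|\Big\|^2\le\Big\|\int[\alpha]\Big\|\,\Big\|\int[\beta]\Big\|. \tag{4}$$

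### B. Continuous variable quantum systems

We normalise Lebesgue measure so that $\int|z\rangle\langle z|\,dz=I$. The $k$-photon space $\mathcal K_k$ is the symmetric subspace of $(\mathbb C^m)^{\otimes k}$. It has projector $P_k$ and dimension $D_k=\binom{k+m-1}k$. If $du$ is the uniform probability measure on the unit sphere of $\mathbb C^m$, then
$$\int[u^{\otimes k}]\,du=P_k/D_k. \tag{5}$$

Write a heterodyne outcome as $z=\sqrt r\,u$. For a state $\rho_k$ on $\mathcal K_k$, the variables $r$ and $u$ are independent. The first is $\mathrm{Gamma}(k+m)$ distributed, and the second has density $D_k\langle u^{\otimes k}|\rho_k|u^{\otimes k}\rangle$. In setting (A) the score is $s=D_n|\langle u^{\otimes n}|\psi\rangle|^2$. Two further facts will be used.

**(F1)** A statistic invariant under $z\mapsto e^{i\phi}z$ sees only the block-diagonal part $\sum_kw_k\rho_k$ of $\rho$, where $\rho_k$ is a state on $\mathcal K_k$.

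**(F2)** Any law of $u$ arising from $\mathcal K_k$ also arises from $\mathcal K_{k'}$ for every $k'\ge k$. Indeed, it is produced by the optimal clone $\frac{D_k}{D_{k'}}P_{k'}(\rho_k\otimes I)P_{k'}$ [17].

### C. Concentration inequalities

A median of means estimates the mean of a variable of variance at most $v$ to within $t$, with probability $1-\delta$, from $O((1+v/t^2)\log(1/\delta))$ samples. For i.i.d. $D\times D$ matrices $0\le X_i\le R$, the matrix Bernstein inequality [18] reads
$$\Pr\Big(\Big\|\tfrac1N\sum_iX_i-\mathbb EX_1\Big\|\ge t\Big)\le2D\exp\Big(-\frac{Nt^2}{2\|\mathbb EX_1^2\|+2Rt/3}\Big). \tag{6}$$

The noncommutative Khintchine inequality [19] states that, for even $p$ and independent standard complex Gaussians $g_i$,
$$\mathbb E\Big\|\sum_ig_iA_i\Big\|_p^p\le(p-1)!!\,\max\Big\{\Big\|\sum_iA_i\otimes|i\rangle\Big\|_p^p,\ \Big\|\sum_iA_i\otimes\langle i|\Big\|_p^p\Big\}.$$
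Bound the maximum by the sum, use $2(p-1)!!\le p^{p/2}$, and iterate. This gives the following inequality of Haagerup and Pisier [20].

**Lemma 7.** *For even $p$ and independent standard complex Gaussian vectors $h_1,\dots,h_k$,*
$$\Big\|\sum_{i_1,\dots,i_k}h_1(i_1)\cdots h_k(i_k)A_{i_1\dots i_k}\Big\|_{(p)}\le p^{k/2}\max\|\widehat A\|_p .$$
*The maximum runs over the $2^k$ flattenings $\widehat A$ in which each index is attached as a ket or as a bra.*

We combine this with a standard decoupling. Given $h_1,\dots,h_{2j}$, put $g=(2j)^{-1/2}\sum_ah_a$. The vectors $h_a-g/\sqrt{2j}$ are independent of $g$, and any two of them have covariance $-I/(2j)$. Wick's formula therefore gives
$$\mathbb E\big[\,|h_1\rangle\langle h_2|\ \big|\ g\big]=\tfrac12([g]-I)\qquad(j=1), \tag{7}$$
and, for any $j$ and any unit vector $e$,
$$\mathbb E\Big[\prod_{a=1}^j\langle e|h_a\rangle\langle h_{j+a}|e\rangle\ \Big|\ g\Big]=(2j)^{-j}\Lambda_j\big(|\langle e|g\rangle|^2\big). \tag{8}$$
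Here $\Lambda_j(x)=\sum_k(-1)^kk!\binom jk^2x^{j-k}$ are the monic Laguerre polynomials, which are orthogonal for $e^{-x}dx$. We realise a Haar-random vector as $\psi=g/\|g\|$, which is independent of $\|g\|$.

**Lemma 8.** *Let $\Psi$ be a completely positive map from $D\times D$ to $d\times d$ matrices, with Choi matrix $J$. For even $p$ and Haar-random $\psi$,*
$$\|\Psi(D\psi-I)\|_{(p)}\le2p\,(dD)^{1/p}\max\Big\{\|J\|,\ \|J^\Gamma\|,\ \sqrt{\|J\|\,\|\Psi(I)\|}\Big\}.$$

*Proof.* We have $D\psi-I=\mathbb E[\,[g]-I\mid\psi]$. By Jensen's inequality and (7), the left side is at most $2\|\Psi(|h_1\rangle\langle h_2|)\|_{(p)}$. Apply Lemma 7 with $A_{ij}=\Psi(|i\rangle\langle j|)$. Two of the flattenings are $J$ and $J^\Gamma$. The other two have squared operator norm
$$\Big\|\sum_{ij}A_{ij}A_{ji}\Big\|=\|\operatorname{Tr}_2J^2\|\le\|J\|\,\|\Psi(I)\|.$$
All four have rank at most $dD$. ∎

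## IV. The measurement channel on a typical state

### A. A general estimate

The target and the unknown state may have different photon numbers, so we allow two families of unit vectors, $e_z\in\mathbb C^D$ and $f_z\in\mathbb C^{D'}$. Let $\nu$ be a measure, and let $b\ge1$ and $0<\theta<1$ satisfy
$$\int[f_z]\,d\nu=I,\qquad\int[e_z]\,d\nu\le bI,\qquad\Big\|\int[x_z]\otimes[y_z]\,d\nu\Big\|\le\frac\theta b\quad\text{for }x,y\in\{e,f\}. \tag{9}$$
Put $\Delta=\max\{D,D'\}$ and $s(z)=D|\langle e_z|\psi\rangle|^2$. Define
$$B=\int[f_z]\otimes[\bar e_z]\,d\nu,\qquad V=I\otimes\sqrt D\,|\bar\psi\rangle,\qquad T=\int s(z)[f_z]\,d\nu .$$
Then $0\le B\le I$, $\operatorname{Tr}_2B=I$ and $T=V^\dagger BV=\Psi_B(D\psi)$. If $\rho$ is measured with the POVM $[f_z]d\nu$, its mean score is $\operatorname{Tr}\rho T$.

**Lemma 9.** *Under (9),*
$$\operatorname{Tr}_2B^2\le\theta I,\qquad\|B_{12}B_{13}\|\le\sqrt\theta, \tag{10}$$
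*where the subscripts label factors of $\mathbb C^{D'}\otimes\mathbb C^D\otimes\mathbb C^D$. Moreover, for $j\ge2$ and even $p$,*
$$\Big\|\int\Lambda_j\big(|\langle e_z|g\rangle|^2\big)[f_z]\,d\nu\Big\|_{(p)}\le(2jp)^j\Delta^{(j+1)/p}\sqrt\theta. \tag{11}$$

*Proof.* Let $S=B^\Gamma=\int[f_z]\otimes[e_z]\,d\nu$, so that $0\le S\le\theta/b$. Then
$$\operatorname{Tr}_2B^2=\operatorname{Tr}_2S^2\le\theta\operatorname{Tr}_2S=\theta I.$$

Next, $B_{12}B_{13}=\iint|\alpha\rangle\langle\beta|\,d\nu(z)\,d\nu(w)$, where
$$\alpha=\langle f_z|f_w\rangle\,f_z\otimes\bar e_z\otimes\bar e_w,\qquad\beta=f_w\otimes\bar e_z\otimes\bar e_w.$$
Integrating first over $w$ and using $S\le\theta/b$ gives $\iint[\alpha]\le(\theta/b)B_{12}$. Integrating first over $z$ gives $\iint[\beta]\le bB_{13}$. Now apply (4).

For (11), use (8), Jensen's inequality and Lemma 7. Each flattening has the form $\int|\alpha_z\rangle\langle\beta_z|\,d\nu$ and rank at most $\Delta^{j+1}$. Each of $\alpha_z,\beta_z$ is a tensor product of $f_z$ with copies of $e_z$ and $\bar e_z$, and there are $2j\ge4$ such copies in total.

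Replacing projectors by identities shows that $\int[\alpha_z]$ and $\int[\beta_z]$ are at most $I$. One of the two vectors has at least two copies, so it contains $f_z\otimes e_z$ or $\bar e_z\otimes\bar e_z$. Its integral is then at most $\theta I$. By (4), the flattening has operator norm at most $\sqrt\theta$. ∎

**Proposition 10.** *Assume (9), and let $\Pi$ be the spectral projector of $B$ onto the eigenvalues above $\tau=\theta^{1/5}$. For $0<t\le1/3$ and Haar-random $\psi$, the inequalities*
$$\|V^\dagger\Pi V\|\le1+t,\qquad\|T-I-V^\dagger B\Pi V\|\le2t,\qquad\int s^2[f_z]\,d\nu\le11\,I \tag{12}$$
*hold except with probability at most $23\Delta^3\exp(-t\theta^{-1/10}/11)$.*

*Proof.* Let $p$ be a positive even integer with $4p\theta^{1/10}\le t$. From (10) and the definition of $\Pi$,
$$\operatorname{Tr}_2\Pi\le\theta\tau^{-2}I=\theta^{3/5}I,\qquad\|\Pi_{12}\Pi_{13}\|\le\sqrt\theta\,\tau^{-2}=\theta^{1/10}. \tag{13}$$

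*Large eigenvalues.* Consider $\Psi(Z)=\Pi(I\otimes Z)\Pi$. Its Choi matrix is $J=\Pi_{12}[\omega]_{23}\Pi_{12}$, where $\omega=\sum_i|ii\rangle$. Hence $\|J\|=\|\operatorname{Tr}_2\Pi\|$. The partial transpose of $[\omega]$ is the swap, so $\|J^\Gamma\|=\|\Pi_{12}\Pi_{13}\|$. Lemma 8, applied to $\bar\psi$, yields
$$\|\Pi VV^\dagger\Pi-\Pi\|_{(p)}\le2p\,\Delta^{3/p}\theta^{1/10}. \tag{14}$$

*Small eigenvalues.* Let $A=B(I-\Pi)$. Then $0\le A\le\tau$, and $\Psi_A(I)=I-\operatorname{Tr}_2B\Pi\le I$. Furthermore,
$$\|A^\Gamma\|\le\|B^\Gamma\|+\|(B\Pi)^\Gamma\|\overset{\rm(i)}\le\theta+\|\operatorname{Tr}_2B\Pi\|\overset{\rm(ii)}\le2\theta^{3/5}.$$
Step (i) uses (9) and (3), and step (ii) uses (13). By Lemma 8,
$$\|\Psi_A(D\psi-I)\|_{(p)}\le4p\,\Delta^{3/p}\theta^{1/10}. \tag{15}$$

*Second moment.* Take $j=2$ in (11) and average over $\|g\|$. Since $\Lambda_2(x)=x^2-4x+2$, this gives
$$\Big\|\tfrac{D+1}D\int s^2[f_z]\,d\nu-4T+2I\Big\|_{(p)}\le16p^2\Delta^{3/p}\sqrt\theta. \tag{16}$$

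By Markov's inequality, the matrices in (14), (15) and (16) have norms at most $t$, $t$ and $1$ respectively, except with probability
$$3\Delta^3\big(4p\,\theta^{1/10}/t\big)^p. \tag{17}$$
On this event the first claim in (12) is immediate. The second follows from $\theta^{3/5}\le t$ and the identity
$$T-I-V^\dagger B\Pi V=\Psi_A(D\psi-I)-\operatorname{Tr}_2B\Pi.$$
These two claims imply $T\le3I$, and the third follows.

Finally, take for $p$ the largest even integer not exceeding $t\theta^{-1/10}/(4e)$. If this integer is zero, the asserted probability bound exceeds one. ∎

### B. Proof of Theorem 1

For states on $\mathcal K$, heterodyne detection is the POVM $[e_z]d\nu$ with $d\nu=\langle z|P|z\rangle\,dz$. We may thus take $f=e$ and $b=1$. Under the identification $|i\rangle\langle j|\leftrightarrow|ij\rangle$, the operator $B$ is then both the matrix and the Choi matrix of the channel
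$$Z\mapsto\int\langle e_z|Z|e_z\rangle[e_z]\,d\nu.$$
This is the self-duality mentioned in the introduction. In particular, $\Omega=D^{-1/2}\sum_i|ii\rangle$ satisfies $B\Omega=\Omega$. Note also that $V^\dagger\Omega=|\psi\rangle$.

The next lemma is proved in the appendices.

**Lemma 11.** *In both settings, $B\le1-\gamma$ on $\Omega^\perp$, and (9) holds with a $\theta$ satisfying*
$$\log(1/\theta)\ge c_0\ell,\qquad\log\Delta\le C_0\gamma^{-2}\log(1/\theta) \tag{18}$$
*for universal constants $c_0,C_0>0$. In setting (A), (9) and (18) also hold for $e=u^{\otimes n}$, $f=u^{\otimes(n-1)}$ and $d\nu=D_{n-1}du$.*

*Proof of Theorem 1.* Apply Proposition 10 with $t=\eta/3$, and write $y=\log(1/\theta)$. If $C$ is large enough, then $y$ is large and $\gamma^{-2},\eta^{-1}\le e^{y/40}$. The failure probability is then at most
$$23\exp\big(3C_0ye^{y/40}-e^{3y/40}/33\big)\le\tfrac12\exp(-e^{y/20}).$$
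Lemma 11 gives $[\Omega]\le B\Pi\le\gamma[\Omega]+(1-\gamma)\Pi$. Conjugating by $V$ and using (12), we obtain
$$\psi-\eta I\;\le\;T-I\;\le\;\gamma\psi+(1-\gamma+\eta)I. \tag{19}$$
Together with the last bound in (12), this proves (2) for states on $\mathcal K$ and settles setting (B).

In setting (A), apply the proposition once more, with $f=u^{\otimes(n-1)}$. Now $\|B\|\le\|\int[e]\,d\nu\|=D_{n-1}/D_n=1-\gamma$. Therefore $\xi\le1-\gamma+\eta$ for all states on $\mathcal K_{n-1}$. By (F2), every state on $\mathcal K_k$ with $k<n$ has $-\eta\le\xi\le1-\gamma+\eta$ and $\mathbb E[s^2]\le11$. This is (2) with $F=0$. Since (2) is affine in $\rho$, (F1) completes the proof. ∎

**Remark 12.** The moments leading to (17) are polynomials of degree at most $2p$ in $|\psi\rangle\langle\psi|$. So (17) also holds for any projective $2p$-design. For fixed $\eta$ and bounded $1/\gamma$, (18) shows that a target drawn from a design of sufficiently large constant order is $\eta$-regular with probability $1-e^{-\Omega(\ell)}$.

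## V. Heterodyne certification

### A. Admissible states

*Proof of Corollary 2.* Since $\mathbb E[s^2]\le11$, we can estimate all $L$ values of $\xi$ to within $\gamma\epsilon/8$. By (2), the estimate is at least $1-\gamma\epsilon/2$ in the first case and at most $1-3\gamma\epsilon/4$ in the second. ∎

*Proof of Theorem 3.* (i) Take $f=e$ and $p$ of order $\log D$ in (11). By (18), for each fixed $j\ge2$ the operator there tends to zero in probability. Also $\|g\|^2/D\to1$, and $\psi$ is $o(1)$-regular with probability tending to one. It suffices to argue along subsequences on which these countably many limits hold almost surely.

Fix such a realisation and any sequence of admissible states with $\kappa(\rho)\to\kappa'$. By (F1) and (F2), their score laws arise from states on $\mathcal K_n$. So $x=s\|g\|^2/D$ satisfies
$$\mathbb E_\rho\Lambda_1(x)\to1-\kappa',\qquad\mathbb E_\rho\Lambda_j(x)\to0\quad(j\ge2).$$
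These are the Laguerre moments of $\mathbb P_{\kappa'}$, whose density is $(1+(1-\kappa')\Lambda_1(x))e^{-x}$. That law is continuous and determined by its moments. Hence the law of $s$ converges to it in Kolmogorov distance. Compactness of $[0,1]$ gives uniformity.

(ii) For the upper bound, reject when $\prod_{i\le N}(1-\kappa+\kappa/s(z_i))>1$. This is the optimal test of $\mathbb P_0^{\otimes N}$ against $\mathbb P_\kappa^{\otimes N}$, and the boundary of its rejection region is Lebesgue null. By (i) and (2), the limiting score law is $\mathbb P_0$ under the null hypothesis. Under any sequence of alternatives, every limit point is some $\mathbb P_{\kappa'}$ with $\kappa'\ge\kappa$. The rejection region is decreasing in each score, and $\mathbb P_{\kappa'}$ decreases stochastically with $\kappa'$. The worst case is therefore $\kappa'=\kappa$.

For the lower bound, replace one photon of the target:
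$$\sigma=\frac1{n(n+m-1)}\sum_{i,j=1}^ma_i^\dagger a_j\,\psi\,a_j^\dagger a_i. \tag{20}$$
The Haar identity $\mathbb E|\langle\psi|K|\psi\rangle|^2=(|\operatorname{Tr}K|^2+\|K\|_2^2)/(D(D+1))$ gives
$$\mathbb E\langle\psi|\sigma|\psi\rangle\le1/m+1/D\to0.$$

Let $R_i(u)$ project onto the states in $\mathcal K_n$ with exactly $i$ photons in the modes orthogonal to $u$. Put
$$s_i(u)=D\langle\psi|R_i(u)|\psi\rangle,$$
so that $s_0=s$. Evaluating (20) in a mode basis containing $u$ shows that, under $\sigma$, the direction $u$ has density
$$(1-\gamma)s+\gamma\,s_1/(m-1). \tag{21}$$
The rank of $R_1(u)$ is $m-1$. So for fixed $u$, the variable $s_1(u)$ has mean $m-1$ and variance at most $m-1$. It follows that $\int|s_1/(m-1)-1|\,du\to0$ in probability.

Choose $\epsilon<\epsilon'<1$ and put $\kappa'=\epsilon'/(E+1)$. The state $(1-\epsilon')\psi+\epsilon'\sigma$ is an alternative with probability tending to one. It has the same radial law as $\psi$, and its angular density is $(1-\kappa')s+\kappa'+o(1)$ in $L^1$. The total variation distance between the two experiments is thus
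$$\frac12\int\Big|\prod_is(u_i)-\prod_i\big((1-\kappa')s(u_i)+\kappa'\big)\Big|\,du_1\cdots du_N+o(1).$$
Under $du$ the score has bounded second moment, and it converges in law to $\mathbb P_1$ by (i) with $\rho=P/D$. The distance therefore tends to $d_{\rm TV}(\mathbb P_0^{\otimes N},\mathbb P_{\kappa'}^{\otimes N})$. Now let $\epsilon'\downarrow\epsilon$.

Finally, the sample size for testing two laws is of the order of their inverse squared Hellinger distance. For $\mathbb P_0$ and $\mathbb P_\kappa$, that squared distance is comparable to
$$\kappa^2\int_0^\infty\frac{(1-x)^2}{x+\kappa}e^{-x}dx=\Theta\big(\kappa^2\log(e/\kappa)\big).\qquad∎$$

### B. Arbitrary states

*Proof of Theorem 4(a).* The score cannot see an added photon. Indeed, the state $\psi^+=(n+m)^{-1}\sum_ja_j^\dagger\psi a_j$ is orthogonal to $\psi$, and its heterodyne density is $r/(n+m)$ times that of $\psi$. The outcome law of $(1-\epsilon)\psi+\epsilon\psi^+$ thus has $\chi^2$-divergence $\epsilon^2/(n+m)$ from that of $\psi$. This proves the lower bound.

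For the upper bound we combine the score with a radial statistic. Put
$$\zeta=\frac1{3\sqrt{n+m}},\qquad\eta=\frac{\zeta\gamma\epsilon}{100},\qquad k_1=\lfloor5n/4\rfloor.$$
By Theorem 1 we may assume that $\psi$ is $\eta$-regular. Apply Proposition 10 also with $f=u^{\otimes k_1}$, $d\nu=D_{k_1}du$ and $t=\eta/3$. By (5), condition (9) holds with $b=D_{k_1}/D_n$ and
$$\theta=\frac{D_{k_1}^2}{D_nD_{2n}}=\prod_{j=1}^{m-1}\frac{(k_1+j)^2}{(n+j)(2n+j)}\le\prod_{j=1}^{m-1}\Big(1-\frac{7n}{16(2n+j)}\Big)=e^{-\Omega(m)}.$$
Here $\log\Delta=O(m)$. Outside the permitted fraction of targets, (12) and (F2) then give
$$\mathbb E[s]\le2+\eta,\qquad\mathbb E[s^2]\le11\qquad\text{on }\mathcal K_k\text{ for all }k\le k_1. \tag{22}$$

For $r\sim\mathrm{Gamma}(k+m)$, define
$$v_k=\Pr(r>n+m),\qquad\pi_k=\Pr(r\le m+9n/8).$$
The sequence $v_k$ is increasing. The difference $v_{n+1}-v_n$ is the probability that a Poisson variable of mean $n+m$ equals its mean, which is at least $\zeta$. For small $c$ and large $m$, Chernoff's bound gives $\pi_k\ge0.9$ when $k\le n$, and $\pi_k\le\eta^2$ when $k>k_1$.

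Consider the statistic
$$Y=\mathbf 1\{r>n+m\}-v_n+\frac2\gamma\big(2-\min\{s,1/\eta\}\big)\mathbf 1\{r\le m+9n/8\}.$$
On $\mathcal K_k$ the variables $r$ and $s$ are independent. Hence (2) and (22) imply
$$\mathbb E_{\rho_k}Y\ge\begin{cases}-1+1.8(1-\eta/\gamma)\ge\zeta,&k<n,\\ 1-\langle\psi|\rho_n|\psi\rangle-2\eta/\gamma,&k=n,\\ \zeta-2\eta/\gamma,&k>n.\end{cases}$$
For $k>k_1$ we used $\pi_k/\eta\le\eta$ instead of (22). By (F1), every state satisfies $\mathbb E_\rho Y\ge\zeta(1-F)-2\eta/\gamma$. This is at least $0.98\,\zeta\epsilon$ when $F\le1-\epsilon$.

On the other hand, $\min\{s,1/\eta\}\ge s-\eta s^2$ gives $\mathbb E_\psi Y\le24\eta/\gamma=0.24\,\zeta\epsilon$. In every sector $\mathbb EY^2=O(\gamma^{-2})$, by (22) or by $\pi_k\le\eta^2$. A median of means separates the two cases with $O((\gamma\zeta\epsilon)^{-2}\log(1/\delta))$ samples. ∎

*Proof of Theorem 4(b).* For one mode and $0<x\le1$, the bounded function $x^{-1}e^{-(1/x-1)|z|^2}$ has mean $x^k$ on the Fock state $|k\rangle$. A linear combination of these functions, with $x=1,2^{-1},\dots,2^{-M-1}$, is a bounded radial function $h$ with mean $\prod_{i=0}^M(1-2^{i-k})$. This product vanishes for $k\le M$ and exceeds $1/4$ for $k>M$.

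So $\sum_jh(z_j)$ has mean zero on $\psi$, and in general has mean at least $w/4$, where $w=\operatorname{Tr}\rho(I-P)$. Let $N_0=O_M(\epsilon^{-2})$ be the sample size of Corollary 2 for error $1/10$. By Hoeffding's inequality, $O_M(m^2N_0^2)$ samples detect $w\ge1/(100N_0)$ with error $1/10$.

If $w$ is smaller, $\rho^{\otimes N_0}$ is within trace distance $\sqrt{N_0w}\le1/10$ of $N_0$ copies of the admissible state $P\rho P/(1-w)$. That state has fidelity $F/(1-w)$. We may take $N_0\geq1/\epsilon$, so this fidelity is at most $1-0.99\epsilon$ when $F\le1-\epsilon$. The test of Corollary 2, with threshold $1-5\gamma\epsilon/8$, still rejects it. Run both tests on separate samples and amplify by a majority vote. ∎

## VI. Learning fidelities and states

To estimate $F$ itself, we cancel the subleading eigenvalues of $B$ by means of the scores $s_i$. Let $m_i\le m^i$ be the rank of $R_i(u)$, and define
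$$B_i=D\int[u^{\otimes n}]\otimes\overline{R_i(u)}\,du.$$
Then $B_0=B$, and for states on $\mathcal K_n$,
$$\mathbb E_\rho[s_i-m_i]=\operatorname{Tr}\rho\,\Psi_{B_i}(D\psi-I).$$
Appendix A proves the following lemma, in which $\theta=D_n/D_{2n}$.

**Lemma 13.** *The $B_i$ have common eigenspaces $\mathcal V_0=\mathbb C\Omega,\ \mathcal V_1,\dots,\mathcal V_n$, which span $\mathcal K_n\otimes\mathcal K_n$. The eigenvalue of $B_i$ on $\mathcal V_k$ is*
$$\lambda_k\,\frac{m^i(n-i)!}{i!\,n!}\prod_{j=0}^{i-1}(x_k-x_j),\qquad\text{where}\quad\lambda_k=\prod_{j=0}^{k-1}\frac{n-j}{n+m+j},\quad x_k=\frac{k(k+m-1)}m.$$
*Moreover, $B_i\le(n+m)^{2i}B$ and $\|B_i^\Gamma\|\le(n+m)^{2i}\theta$.*

*Proof of Theorem 5.* The $j$-th factor of $\lambda_k$ is at most $\exp(-\frac{m+2j}{2n+m})$. Therefore $\lambda_k\le e^{-x_k/(2E_0+1)}$.

Polynomials multiplied by a fixed decaying exponential are uniformly dense in $C_0[0,\infty)$. So there is a real polynomial $\varphi$, depending only on $E_0$ and $\epsilon$, such that
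$$\varphi(0)=1,\qquad|\varphi(x)|\,e^{-x/(2E_0+1)}\le\epsilon/4\quad\text{for }x\ge1.$$
Let $d$ be its degree. Using divided differences, put
$$c_i=\varphi[x_0,\dots,x_i]\,\frac{i!\,n!}{m^i(n-i)!}.$$
These satisfy $|c_i|\le E_0^i\max_{[0,d^2]}|\varphi^{(i)}|=O(1)$. By Newton's interpolation formula and Lemma 13, the operator $A=\sum_{i\le d}c_iB_i$ has eigenvalue $\lambda_k\varphi(x_k)$ on $\mathcal V_k$. Since $x_k\ge1$ for $k\ge1$, the first bound in (12) with $t=1/3$ gives
$$\|V^\dagger A\Pi V-\psi\|\le\tfrac\epsilon4\|V^\dagger\Pi V\|\le\epsilon/3. \tag{23}$$

By Lemma 13, the estimates leading to (15) apply to $B_i(I-\Pi)$ with an extra factor $(n+m)^{2i}$. So does the bound on $\operatorname{Tr}_2B_i\Pi$. Take $p=2m$, and recall that $\theta=e^{-\Omega(m)}$ and $\log D=O(m)$. For each $i\le d$, except with probability $e^{-2m}$,
$$\|\Psi_{B_i}(D\psi-I)-V^\dagger B_i\Pi V\|=e^{-\Omega(m)}.$$
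Together with (23), this shows that $\sum_{i\le d}c_i(s_i-m_i)$ estimates $F$ with bias at most $\epsilon/2$, for every state on $\mathcal K_n$.

It remains to bound this estimator. For fixed $u$, Jensen's inequality gives
$$\mathbb E\,e^{s_i(u)/2}\le\mathbb E\,e^{\|R_i(u)g\|^2/2}=2^{m_i}.$$
The function $s_i$ is $2nD$-Lipschitz, because any $u'$ equals $Uu$ for a unitary with $\|U-I\|=\|u'-u\|$. A net of mesh $1/(2nD)$ has $e^{O(m^2)}$ points. A union bound gives $\sup_us_i=O(m^i+m^2)$, except with probability $e^{-2m}$. Hoeffding's inequality and a union bound over the $L$ targets finish the proof. ∎

*Proof of Theorem 6.* The matrices $X_i=D[e_{z_i}]$ satisfy $0\le X_i\le D$, $\mathbb EX_i=T$ and $\mathbb EX_i^2=DT\le3D$. By (6), their empirical mean is within $\gamma\epsilon/8$ of $T$ with probability at least $1-\delta$.

Regularity gives (19) with $\eta=\gamma\epsilon^2/8$. So the top eigenvalue of $T$ is separated from the others by at least $3\gamma/4$. Its eigenvector has infidelity at most $2\eta/\gamma=\epsilon^2/4$ with $\psi$, hence trace distance at most $\epsilon/2$. By the Davis–Kahan theorem, a perturbation moves this eigenvector in trace distance by at most twice its norm divided by the gap. Here that is at most $\epsilon/3$. ∎

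## VII. Examples and limitations

*NOON states.* The orthogonal states $(|n,0\rangle\pm|0,n\rangle)/\sqrt2$ have heterodyne distributions at total variation distance at most
$$\int|\langle z|n,0\rangle\langle0,n|z\rangle|\,dz=\frac{\Gamma(n/2+1)^2}{n!}\le(n+1)2^{-n}.$$
So "almost all" cannot be replaced by "all" in Theorems 1, 4(a) and 5. The example also shows that the polynomial dependence on energy moments, stated for the heterodyne scheme in Section II of [2], cannot hold for every state. We have not used that statement.

*One replaced photon.* By (21), the states $\sigma$ and $(1-\gamma)\psi+\gamma P/D$ have asymptotically the same heterodyne law. Their fidelities are $o(1)$ and $1-\gamma+o(1)$, so they attain the two sides of (2). At positive density, a bounded number of samples therefore cannot estimate $F$ to arbitrary accuracy.

All our bounds count copies. The score requires one coherent-state amplitude of the target per sample, and we do not claim that this is cheap to compute. Detector loss counts as an error in $\rho$. We have not optimised the constants, and the resulting thresholds on $\ell$ are large.

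## Appendix A. The channel at fixed photon number

*Proof of Lemma 13.* Regard vectors in $\mathcal K_n\otimes\mathcal K_n$ as operators $K$ on $\mathcal K_n$. The quadratic form of $B_i$ is then
$$D\int\|R_i(u)K^\dagger u^{\otimes n}\|^2du,$$
which is invariant under conjugation by passive unitaries. By Pieri's rule, the operator space is a sum of inequivalent irreducible representations $\mathcal V_0,\dots,\mathcal V_n$ of $U(m)$, where $\mathcal V_k$ contains $(a_2^\dagger a_1)^k$. Hence $B_i$ acts on $\mathcal V_k$ as a scalar $\mu_{ik}$.

Take $K^\dagger=(a_1^\dagger a_2)^k$ and put $y=|u_1|^2$. Write $a_1^\dagger=\bar u_1a_u^\dagger+\sqrt{1-y}\,a_v^\dagger$ with $v\perp u$. Up to a constant independent of $i$ and $u$, the integrand equals
$$\binom ki^2i!\,(n-i)!\;|u_2|^{2k}y^{k-i}(1-y)^i.$$
The variable $y$ has density proportional to $(1-y)^{m-2}$, and it is independent of $|u_2|^2/(1-y)$. A beta integral gives
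$$\frac{\mu_{ik}}{\mu_{0k}}=\binom ki\frac{(n-i)!}{n!}\prod_{j=0}^{i-1}(k+m-1+j). \tag{24}$$

Since $\sum_iB_i=I$, we have $\sum_i\mu_{ik}=1$. The sum of (24) over $i$ is the terminating series ${}_2F_1(-k,k+m-1;-n;1)$, which equals $1/\lambda_k$ by the Chu–Vandermonde identity. So $\mu_{0k}=\lambda_k$. The identity $m(x_k-x_j)=(k-j)(k+m-1+j)$ turns (24) into the stated formula. Also, (24) is at most $(2n+m)^i\le(n+m)^{2i}$.

For the last bound, let $\mathcal E(Z)=\sum_{j,l}a_j^\dagger a_lZa_l^\dagger a_j$. In a mode basis containing $u$, keep only the terms that move a photon out of $u$. This gives
$$\mathcal E(R_i(u))\ge(n-i)(i+1)R_{i+1}(u).$$
Therefore $R_i(u)\le\mathcal E^i([u^{\otimes n}])$, and
$$0\le B_i^\Gamma\le(\mathrm{id}\otimes\mathcal E^i)(B^\Gamma)\le\theta\,\big(n(n+m-1)\big)^iI.\qquad∎$$

*Proof of Lemma 11 in setting (A).* On $\Omega^\perp$ we have $B\le\lambda_1=n/(n+m)\le1-\gamma$. For $f=u^{\otimes k}$ with $k\in\{n-1,n\}$, identity (5) gives (9) with $b=1$ and $\theta=D_k/D_{2k}$. We have
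$$\frac1\theta=\prod_{j=1}^{m-1}\frac{2k+j}{k+j}=\prod_{j=1}^k\frac{k+j+m-1}{k+j}.$$
Put $a=\min\{k,m-1\}\ge\ell/2$ and $y=\max\{k,m-1\}/a$, so that $D_k\le(e(1+y))^a$.

If $k\ge m-1$, the first product is at least $(3/2)^a$, and $1+y\le1/\gamma$. Otherwise, the second product is at least $(1+y/2)^a$. Since $D_n\le D_{n-1}^2$, both cases give (18). ∎

## Appendix B. The channel with a Fock cutoff

*Proof of Lemma 11 in setting (B).* Both $B$ and $B^\Gamma$ are tensor powers of their one-mode versions, so we first take $m=1$. Put
$$p_k(r)=e^{-r}r^k/k!,\qquad q=\sum_{k\le M}p_k,\qquad\lambda=e^{-1/(8(M+1))}\le1-\gamma.$$
Because $(\log\Gamma)''(x)\ge1/x$, for distinct $j,k\le M$ we have
$$\beta_{jk}:=\int_0^\infty\sqrt{p_jp_k}\,dr=\frac{\Gamma(\frac{j+k}2+1)}{\sqrt{j!\,k!}}\le\lambda. \tag{25}$$

*The gap.* The quadratic form of $B$ is $K\mapsto\int|\langle z|K|z\rangle|^2q^{-1}dz$. Averaging over the phase of $z$ separates the diagonals of $K$. On a diagonal with offset $l\ne0$ and entries $c_k$, the Cauchy–Schwarz inequality and $\sum_k\sqrt{p_kp_{k+l}}\le q$ give
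$$\int\frac{\big|\sum_kc_k\sqrt{p_kp_{k+l}}\big|^2}q\,dr\le\sum_k|c_k|^2\beta_{k,k+l}\le\lambda\sum_k|c_k|^2.$$

On the main diagonal, $B$ acts as the symmetric stochastic matrix $W_{jk}=\int p_jp_k/q\,dr$. We show that $W$ contracts the seminorm
$$|h|_*=\max_{k<M}\sqrt{k+1}\,|h(k+1)-h(k)|.$$
Let $h$ be real with $|h|_*\le1$. Let $v(r)=\mathbb E\,h(k)$, where $k$ has law $p_k(r)/q(r)$. Then $v'=\operatorname{Cov}(h,k)/r$.

Let $w$ have increments $w(k+1)-w(k)=(k+1)^{-1/2}$. Both $w+h$ and $w-h$ are nondecreasing, so $|v'|\le\operatorname{Cov}(w,k)/r$. Using $(k+1)p_{k+1}=rp_k$, we find
$$\frac{\operatorname{Cov}(w,k)}r=\mathbb E\frac{\mathbf 1_{k<M}}{\sqrt{k+1}}+\operatorname{Cov}(w,\mathbf 1_{k<M})\le\Big(\mathbb E\frac{\mathbf 1_{k<M}}{k+1}\Big)^{1/2}\le r^{-1/2}.$$
Since $p_{j+1}'=p_j-p_{j+1}$, integration by parts yields
$$|Wh(j+1)-Wh(j)|=\Big|\int p_{j+1}v'\,dr\Big|\le\int p_{j+1}r^{-1/2}\,dr=\frac{\beta_{j,j+1}}{\sqrt{j+1}}.$$
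Thus $|Wh|_*\le\lambda|h|_*$. Every nonconstant eigenvector of $W$ therefore has eigenvalue at most $\lambda$.

*The norm of $B^\Gamma$.* This positive operator is block diagonal in the total photon number $l$ of its two factors. Block $l$ has trace $\int\Sigma/q\,dr$, where $\Sigma=\sum_jp_jp_{l-j}$ and $j$ ranges over $0\le j,\,l-j\le M$. The weights $b_j=p_jp_{l-j}/\Sigma$ are proportional to $\binom lj$ and do not depend on $r$. By the Cauchy–Schwarz inequality,
$$\Sigma=\Big(\sum_j\sqrt{b_j}\sqrt{p_jp_{l-j}}\Big)^2\le q\sum_jb_j\sqrt{p_jp_{l-j}}.$$
For $0<l<2M$, the central weight $b_{l/2}$, if present, is at most $1/2$. By (25), the trace is then at most $(1+\lambda)/2$. For $l=0$ and $l=2M$, the trace is a diagonal entry of $W$, hence at most $(1+M\lambda)/(M+1)\le(1+\lambda)/2$. So $\|B^\Gamma\|\le1-\gamma/2$.

For $m$ modes the gap is unchanged, and we may take $\theta=e^{-\gamma m/2}$. Since $\log D=m\log(M+1)$, (18) follows. ∎
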